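# TWO FACTORIZATIONS AND THE CIFARELLI–REGAZZINI IDENTITY FOR BETA-GAMMA PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $P(g)$ be a linear functional of a Dirichlet process with shape $\theta H$. James (2005) identified its Cauchy–Stieltjes transform of any order $q>0$ with the Laplace functional of a Beta-Gamma process, and evaluated it by prior to posterior analysis. We prove this theorem by factoring $1+t+f$ in two ways inside the Laplace functional of the Gamma process. The first factorization gives the identification. The second gives the transform of order $\theta+n$, and a Beta integral lowers the order to $q$. The proof uses no posterior distribution, disintegration formula or sampling formula. It covers every $H$ and every complex argument at which the Laplace functional converges absolutely.

**1. Introduction.** Fix $\theta>0$ and a probability measure $H$ on a Polish space $\mathcal Y$. Let $\mu$ be a Gamma process with shape $\theta H$ and law $\mathcal G(d\mu|\theta H)$. Thus $\mu$ is a random finite measure whose values on disjoint sets $A$ are independent Gamma variables with shapes $\theta H(A)$ and scale 1. With $T=\mu(\mathcal Y)$, the Dirichlet process of Ferguson (1973) is $P=\mu/T$. We write $P(g)=\int g\,dP$, where $g$ is real valued, measurable and satisfies

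$$\int_{\mathcal Y}\log(1+|g|)\,dH<\infty. \tag{1}$$

All logarithms and powers are principal. The identity of Cifarelli and Regazzini (1990) is

$$E(1+zP(g))^{-\theta}=L(zg),\qquad\text{where } L(f)=\exp\Big\{-\theta\int_{\mathcal Y}\log(1+f)\,dH\Big\}. \tag{2}$$

Tsilevich, Vershik and Yor (2000) derived (2) from the independence of $T$ and $P$. Lijoi and Regazzini (2004) replaced the order $\theta$ on the left by an arbitrary $q>0$, obtaining a Beta integral for $q<\theta$ and a contour integral for $q>\theta$. James (2005) introduced the Beta-Gamma laws

$$\mathcal{BG}(d\mu|\theta H,d)=\frac{\Gamma(\theta)}{\Gamma(\theta-d)}\,T^{-d}\,\mathcal G(d\mu|\theta H),\qquad d<\theta. \tag{3}$$

His main theorem, restated as Theorem 2.1 below, has three parts. Part (i) equates the transform of order $q$ with the Laplace functional of (3) at $d=\theta-q$. Part (ii) represents it as a mixture and evaluates it, for all $\theta$ and $q$, by integrals over $(0,1)$. Part (iii) is the Beta integral for $q<\theta$.

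Most of the work lies in part (ii). James (2005, Section 2.1) observed that (i) is immediate once (3) is recognized as the law of a Gamma multiple of $P$. He deduced that representation from (ii), but it also follows directly from independence, and we claim no novelty for this shortcut. With the shortcut in place, the known route to (ii) still needs two theorems. One is a posterior formula, either Ferguson's conjugacy theorem or the Gamma disintegration of Lo and Weng (1989); James uses both. The other is the description by Antoniak (1974) of the ties in a sample from $P$. We replace both by a comparison of Taylor coefficients in one elementary identity.

1.1. *Preliminaries and outline.* The two factorizations are

$$1+t+f=(1+t)\Big(1+\frac{f}{1+t}\Big)=(1+f)\Big(1+\frac{t}{1+f}\Big). \tag{4}$$

The first, which underlies equation (11) of James (2005), gives Proposition 2.1. The second gives Proposition 2.2, and Theorem 2.1 follows by one integration.

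The ingredients have precedents. The second factorization is the algebra behind the multiplicative quasi-invariance of the Gamma process [Tsilevich, Vershik and Yor (2000), Theorem 3; see also Lo and Weng (1989) and James (2010), Section 3]. For finite $\mathcal Y$, the first equality of Proposition 2.2 is a case of Euler's transformation of the $R$ function of Carlson (1977). Differentiation is used to raise the order of a transform by James, Lijoi and Prünster (2008) and by Hitczenko and Letac (2012). Lowering the order by a Beta integral is classical [see Koornwinder (2015), Section 8]. The partition formula for the moments of a Dirichlet mean is also well known. Dolera and Favaro (2026) use its Pitman–Yor version in the opposite direction, passing from the sampling formula to a transform identity. Our contribution is the resulting proof of the whole of James's theorem, which we have not seen elsewhere.

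Beyond basic integration theory, we use two textbook facts. The first is the uniqueness theorem for Laplace transforms of finite measures on $[0,\infty)^m$. The second is the exponential formula: the $n$th derivative at $0$ of $\exp(\sum_{j\ge1}a_jt^j/j!)$ is $\sum_{\mathbf p}\prod_{C\in\mathbf p}a_{|C|}$, where $\mathbf p$ runs over the partitions of $\{1,\dots,n\}$.

We also need two standard integrals, which we verify for complex arguments. Call a complex measurable function $f$ *admissible* if it satisfies (1) and $\operatorname{Re}f\ge-c$ for some $c\in[0,1)$. For such $f$,

$$Ee^{-\mu(f)}=L(f). \tag{5}$$

For simple $f$ this is a product of Gamma integrals, and monotone convergence extends it to all $f\ge0$. Applying it to $\varepsilon|f|$ and letting $\varepsilon\downarrow0$ shows that (1) implies $\mu(|f|)<\infty$ almost surely. For admissible $f$, take simple $f_m\to f$ by rounding the real and imaginary parts toward zero. Then $\mu(f_m)\to\mu(f)$, $|e^{-\mu(f_m)}|\le e^{cT}$ and $1-c\le|1+f_m|\le1+|f|$, so dominated convergence applies to both sides.

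Next, let $\mathcal B(du|a,b)$ be the Beta$(a,b)$ law. Euler's integral is

$$(1+x)^{-q}=\int_0^1(1+ux)^{-a}\,\mathcal B(du|q,a-q),\qquad a>q>0,\quad x\notin(-\infty,-1]. \tag{6}$$

For $x>-1$ it follows from the substitution $w=(1+x)u/(1+ux)$, and both sides are holomorphic in $x$.

**2. Two factorizations and the Cifarelli–Regazzini identity for Beta-Gamma processes.** Given $P$, let $\mathbf Y=(Y_1,\dots,Y_n)$ be an i.i.d. sample from $P$, and denote its marginal law by $\mathbb P(d\mathbf Y|\theta H)$. Put

$$(\theta)_n=\frac{\Gamma(\theta+n)}{\Gamma(\theta)},\qquad(\theta+n)H_n=\theta H+\sum_{i=1}^n\delta_{Y_i},\qquad\pi(\mathbf p|\theta)=\frac1{(\theta)_n}\prod_{C\in\mathbf p}\theta\,(|C|-1)!.$$

The numbers $\pi(\mathbf p|\theta)$ are the Ewens weights, although their probabilistic meaning plays no role here. For $n=0$ there is one empty partition, and empty products equal 1. The symbol $T_q$ denotes a Gamma variable with shape $q$ and scale 1, independent of everything else.

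We begin with the known independence property and its short proof.

PROPOSITION 2.1. *The variables $T$ and $P$ are independent, and for every $q>0$ the law of $T_qP$ is $\mathcal{BG}(d\mu|\theta H,\theta-q)$. If $f$ satisfies* (1) *and $e^{-\mu(f)}$ is integrable under this law, then $\operatorname{Re}P(f)>-1$ almost surely and*

$$\int e^{-\mu(f)}\,\mathcal{BG}(d\mu|\theta H,\theta-q)=E(1+P(f))^{-q}. \tag{7}$$

*In particular,* (7) *holds for admissible $f$.*

PROOF. For $t\ge0$ and simple $f\ge0$, the first factorization in (4) and formula (5) give

$$E[e^{-tT}e^{-\mu(f)}]=(1+t)^{-\theta}Ee^{-\mu(f)/(1+t)}.$$

By uniqueness of Laplace transforms, $e^{-tT}\mathcal G(d\mu|\theta H)$ is $(1+t)^{-\theta}$ times the law of $\mu/(1+t)$. Rescaling $\mu$ does not change $P$, so $E[e^{-tT};P\in A]=(1+t)^{-\theta}\Pr(P\in A)$ for measurable $A$. This proves independence.

The weight in (3) therefore leaves $P$ alone and turns the Gamma$(\theta)$ density of $T$ into the Gamma$(q)$ density. Finally, $e^{-T_qx}$ is integrable exactly when $\operatorname{Re}x>-1$, and its mean is then $(1+x)^{-q}$. Conditioning on $P$ gives (7). For admissible $f$, integrability follows from $|e^{-T_qP(f)}|\le e^{cT_q}$. $\square$

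The next result takes the place of the posterior analysis.

PROPOSITION 2.2. *Let $f$ be admissible and put $k=1/(1+f)$. For every integer $n\ge0$,*

$$E(1+P(f))^{-\theta-n}=L(f)\,E\prod_{i=1}^nk(Y_i)=L(f)\sum_{\mathbf p}\pi(\mathbf p|\theta)\prod_{C\in\mathbf p}H(k^{|C|}). \tag{8}$$

PROOF. Let $t$ be real with $|t|<1-c$. Since $|k|\le1/(1-c)$, both $f-t$ and $-tk$ are admissible. The second factorization in (4) reads $1+f-t=(1+f)(1-tk)$. Both factors have positive real part, so their logarithms add, and (5) gives

$$E[e^{tT}e^{-\mu(f)}]=L(f)\,Ee^{t\mu(k)}=L(f)\exp\Big\{\theta\sum_{j\ge1}\frac{t^j}{j}H(k^j)\Big\}. \tag{9}$$

Take the $n$th derivative at $t=0$. This may be done under the expectations because $Ee^{aT}<\infty$ for $a<1$. We obtain

$$E[T^ne^{-\mu(f)}]=L(f)\,E[\mu(k)^n]=L(f)\sum_{\mathbf p}\prod_{C\in\mathbf p}\theta\,(|C|-1)!\,H(k^{|C|}).$$

The first member is $(\theta)_nE(1+P(f))^{-\theta-n}$, by (7) with $q=\theta+n$. In the second, $E[\mu(k)^n]=E[T^n]\,E[P(k)^n]=(\theta)_nE\prod_ik(Y_i)$. Divide by $(\theta)_n$. $\square$

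We can now prove the theorem of James (2005).

THEOREM 2.1. *Let $\theta,q>0$, let $H$ be arbitrary and let $g$ satisfy* (1). *Let $z$ be any complex number for which the right-hand side of* (10) *converges absolutely. This includes all imaginary $z$, and all $z$ with $\operatorname{Re}z\ge0$ when $g\ge0$.*

(i) *We have*

$$E(1+zP(g))^{-q}=\int e^{-z\mu(g)}\,\mathcal{BG}(d\mu|\theta H,\theta-q). \tag{10}$$

(ii) *Let $n\ge0$ be an integer with $\theta+n>q$, and put*

$$J(\mathbf Y)=\int e^{-z\mu(g)}\,\mathcal{BG}(d\mu|(\theta+n)H_n,\theta+n-q).$$

*Then* (10) *equals $\int J(\mathbf Y)\,\mathbb P(d\mathbf Y|\theta H)$. The integral $J(\mathbf Y)$ converges absolutely for almost every $\mathbf Y$, and whenever it does,*

$$J(\mathbf Y)=\int_0^1L(uzg)\prod_{i=1}^n\frac1{1+uzg(Y_i)}\;\mathcal B(du|q,\theta+n-q). \tag{11}$$

*Moreover,*

$$E(1+zP(g))^{-q}=\sum_{\mathbf p}\pi(\mathbf p|\theta)\int_0^1L(uzg)\Big[\prod_{C\in\mathbf p}\int_{\mathcal Y}\frac{H(dy)}{(1+uzg(y))^{|C|}}\Big]\mathcal B(du|q,\theta+n-q). \tag{12}$$

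*For $q=\theta$ and any $n\ge1$, these representations give the Laplace functional of the Gamma process.*

(iii) *If $\theta>q$, then*

$$E(1+zP(g))^{-q}=\int_0^1L(uzg)\,\mathcal B(du|q,\theta-q). \tag{13}$$

PROOF. Put $f=zg$. Statement (i) is (7).

Take $x=P(f)$ and $a=\theta+n$ in (6), take expectations, and apply Proposition 2.2 to $uf$. This gives

$$E(1+P(f))^{-q}=\int_0^1L(uf)\,E\Big[\prod_{i=1}^n\frac1{1+uf(Y_i)}\Big]\mathcal B(du|q,\theta+n-q). \tag{14}$$

The second form of (8) gives (12), and the case $n=0$ is (iii).

Now fix $\mathbf Y$ and apply (i) and (iii) to the shape $\theta H+\sum_i\delta_{Y_i}$, whose total mass exceeds $q$. By the definition of $L$, adding $\delta_y$ to the shape divides $L(uf)$ by $1+uf(y)$. This proves (11), and the average of (11) over $\mathbf Y$ is (14). For $q=\theta$, the law in (10) is $\mathcal G(d\mu|\theta H)$.

If $f$ is admissible, the integrands in these averages are bounded, and the proof is complete. It remains to justify the same steps for the other permitted values of $z$.

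First, the hypothesis forces $\operatorname{Re}f\ge-1$ $H$-almost everywhere. Otherwise some set $A=\{\operatorname{Re}f\le-1-\varepsilon\}$ with $\varepsilon>0$ has $H(A)>0$, and

$$T\,(1+\operatorname{Re}P(f))\le-\varepsilon\mu(A)+\int_{A^c}(1+|f|)\,d\mu.$$

Here $\mu(A)$ is unbounded and independent of the last term, which is finite. The right-hand side is thus negative with positive probability, contrary to Proposition 2.1. After changing $f$ on a null set, $uf$ is therefore admissible for every $0<u<1$.

Second, with $\operatorname{Re}f$ in place of $f$, all the integrands are nonnegative. By Tonelli's theorem every step above then holds in $[0,\infty]$, with $0^{-q}=\infty$. The common value is finite by hypothesis, so $J(\mathbf Y)$ converges absolutely almost surely. Each integrand for $f$ is bounded in modulus by the corresponding one for $\operatorname{Re}f$, so Fubini's theorem applies. $\square$

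REMARK 2.1. Collecting tied values in (11) gives equation (13) of James (2005). He states our (12) for nonatomic $H$, a restriction that the proof does not need. The factor $z$ in $J(\mathbf Y)$ is missing from his statement (ii) but present in his equation (16). Since our proof involves only $f$, it also applies to $f=\sum_jz_jg_j$ and hence to joint transforms.

REMARK 2.2. One may prefer to define $\mathbb P(d\mathbf Y|\theta H)$ by the urn formula $(\theta)_n^{-1}\prod_i(\theta H+\sum_{j<i}\delta_{Y_j})(dY_i)$ of Blackwell and MacQueen (1973). Their theorem is not needed even then. On expanding the product, each index either draws a value from $\theta H$ or copies an earlier index, and a block $C$ can be formed in $(|C|-1)!$ ways. The integral of $\prod_ik(Y_i)$ is therefore the partition sum in (8), which is all that the proof requires.

REMARK 2.3. Formulae (12) and (13) hold for every nonreal $z$, even if the Laplace integral in (10) diverges. Indeed, for real $x$ the number $1+zx$ avoids $(-\infty,0]$, and

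$$|\operatorname{Im}z|/|z|\le|1+zx|\le(1+|z|)(1+|x|).$$

By these bounds and (1), both sides are holomorphic in the upper and lower half-planes. They agree on the imaginary axis.

The choice $n=q=1$ in (12) gives James's formula for the ordinary Cauchy–Stieltjes transform.

COROLLARY 2.1. *For every $\theta>0$, and for $z$ nonreal or as in Theorem* 2.1 *with $q=1$,*

$$E\frac1{1+zP(g)}=\int_0^1L(uzg)\Big[\int_{\mathcal Y}\frac{\theta H(dy)}{1+uzg(y)}\Big](1-u)^{\theta-1}\,du.$$

2.1. *Distributional identities.* The companion Theorem 2.2 of James (2005) follows from the same formulae. Let $\mu_{\theta,\theta-q}$ have law $\mathcal{BG}(d\mu|\theta H,\theta-q)$ and let $\mu_\theta$ have law $\mathcal G(d\mu|\theta H)$. Let $U_{a,b}$ be Beta$(a,b)$, let $\xi_1,\dots,\xi_n$ be standard exponential, and let $\mathbf Y$ have law $\mathbb P(d\mathbf Y|\theta H)$. In this subsection all these objects are independent.

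THEOREM 2.2. *Let $\theta,q>0$ and let $n\ge0$ be an integer with $\theta+n>q$.*

(i) $\mu_{\theta,\theta-q}\overset{d}{=}U_{q,\theta+n-q}\,(\mu_\theta+\sum_{i=1}^n\xi_i\delta_{Y_i})$.

(ii) $\mu_{\theta,\theta-1}\overset{d}{=}U_{1,\theta}(\mu_\theta+\xi_1\delta_{Y_1})$ *and* $\mu_\theta\overset{d}{=}U_{\theta,1}(\mu_\theta+\xi_1\delta_{Y_1})$, *where $Y_1$ has law $H$.*

(iii) $\mu_{\theta,\theta-q}\overset{d}{=}T_qP$ *and* $T_\theta\,\mu_{\theta,\theta-q}\overset{d}{=}T_q\,\mu_\theta$.

PROOF. At a bounded $f\ge0$, the two sides of (i) have as Laplace functionals the two sides of (14). Statement (ii) is the case $n=1$ with $q=1$ or $q=\theta$. The first identity in (iii) is in Proposition 2.1, and both sides of the second have the law of $T_\theta T_qP$. $\square$

Summing the $\xi_i$ over tied values of $\mathbf Y$ gives the Gamma weights in James's form of (i).
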